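# Beyond Christmas Trees: Finitely Many Graph Conditions for Target Controllability with a Given Number of Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural controllability of a directed network is always witnessed by cacti, and Christmas trees were recently proposed as witnesses of structural target controllability. We show that, in single-input networks, they always suffice for one or two targets and can fail for every larger number. We then prove what replaces them. For every $p$ there is a finite, computable list of graphs, each carrying linear inequations on its edge lengths. A set of $p$ nodes of an arbitrary directed network with independent generic weights is structurally target controllable if and only if the network contains a subdivision of a listed graph that satisfies its inequations. The reason is that a minimal target controllable network of any size is a forest plus at most $2^{\mathrm{poly}(p)}$ edges. We also give a deterministic test for structural target and output controllability that runs in polynomial time for each fixed $p$.

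## I. Introduction

Lin's theorem [1] reduces structural controllability to the search for a simple subgraph: a single-input network is structurally controllable exactly when it is spanned by a cactus. When only some nodes have to be steered, the corresponding problem has resisted graph-theoretic treatment since the work of Murota and Poljak [2]. The available conditions are one-sided or apply to special networks.

Peruzzo, Baggio and Ticozzi [3] introduced Christmas trees, a common generalization of trees and cacti. They derived sufficient conditions on a subclass, applied them to general networks through subgraphs, and suggested that Christmas trees might do for target controllability what cacti do for controllability. This raises a basic question. Which subgraphs must one look for in order to detect *every* target controllable set?

**Contribution.** We consider directed networks with independent generic weights and $p$ targets.

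First, we determine the reach of Christmas trees. With one input they detect all target controllable sets if and only if $p\le 2$. No class of bounded treewidth does so for all $p$ (Theorem 1).

Second, we prove that a minimal target controllable network is a forest plus a number of edges bounded in terms of $p$ alone (Theorem 2). This gives our main result: for each $p$, a finite list of subgraph conditions is necessary and sufficient (Theorem 3). The topology, the cycles and the number of inputs are unrestricted.

Third, we give a deterministic test that takes polynomial time for each fixed number of targets or outputs (Theorem 4 and Corollary 1). Its exponent depends on $p$.

**Organization.** Sec. II fixes the model and Sec. III recalls earlier work. Sec. IV defines certificates and templates and compares them with Christmas trees. Sec. V contains the main results, and Sec. VI lists open problems.

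**Notation.** The $v$-th canonical column vector is $\mathbf e_v$, and $\mathbb P^1$ is the complex projective line. Closures and open sets refer to the Zariski topology, and "generic" means "on a nonempty open set". We write $\mathrm{poly}(p)$ for a polynomial with absolute coefficients.

## II. Preliminaries

Consider the system

$$\dot x=Ax+Bu,\qquad y=Cx, \tag{1}$$

with $n$ states and $m$ inputs. Its graph $\mathcal G=(\mathcal U\cup\mathcal X,\mathcal E)$ has input nodes $\mathcal U$ and state nodes $\mathcal X$. Each nonzero entry $a_{wv}$ of $A$ or $B$ is the weight of an edge $(v,w)$. The weights are independent indeterminates, collected in a vector $a$. The matrix $C$ selects a set $\mathcal T\subseteq\mathcal X$ of $p\ge1$ targets.

A *stem* is a simple path from an input to a state node. Self-loops count as cycles, and "disjoint" always means node-disjoint. A graph is *input accessible* if every state node ends a stem. We write $\nu(\mathcal G)$ for the largest number of disjoint cycles. A *feedback set* is a set of nodes meeting every cycle.

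Define

$$F(z)=zC(I-zA)^{-1}B,\qquad Q(z)=\det(I-zA)\,F(z).$$

The coefficient of $z^k$ in $F_{tu}$ is the total weight of the walks of length $k$ from $u$ to $t$.

A *family* from $u\in\mathcal U$ to $t\in\mathcal T$ is an edge set $\mathcal M$ formed by a stem from $u$ to $t$ and $\kappa(\mathcal M)\ge0$ cycles, all disjoint. Mason's formula [4] states that

$$Q_{tu}(z)=\sum_{\mathcal M}(-1)^{\kappa(\mathcal M)}z^{|\mathcal M|}\prod_{e\in\mathcal M}a_e, \tag{2}$$

where the sum runs over the families from $u$ to $t$.

## III. Structural target controllability and earlier results

**Definition 1 (Structural target controllability).** The set $\mathcal T$ is structurally target controllable in $\mathcal G$, or *controllable* for short, if $C[B\ AB\ \cdots\ A^{n-1}B]$ has rank $p$ for some real weights.

The minors of this matrix are integer polynomials in $a$, so complex weights may be used equally well. We will use two properties.

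- **P1)** $\mathcal T$ is controllable if and only if the rows of $F$, or of $Q$, are linearly independent over $\mathbb C(a)$. Equivalently, there are complex weights and nonzero $z_1,\dots,z_p$ such that every $I-z_jA$ is invertible and $[F(z_1)\ \cdots\ F(z_p)]$ has rank $p$.
- **P2)** If $\mathcal T$ is controllable in a subgraph, it is controllable in $\mathcal G$. Nodes lying on no walk from an input to a target do not affect $F$.

Two classical sufficient conditions ask for subgraphs. In an input-accessible graph, a set covered by disjoint stems and cycles is controllable [5]. So is a set of nodes at distinct depths of a tree rooted at an input, which is the $k$-walk condition [6]. The conditions of [3] detect further sets. That paper also shows that the necessary matching condition of [7] is not sufficient.

Bounds on the generic rank appear in [2]. Exact criteria are known for symmetric networks [8], under diagonalizability assumptions [9], [10], and for the stronger property of functional target controllability [11]. Substituting random weights gives a randomized test in general. To our knowledge, neither a finite subgraph criterion nor a deterministic polynomial-time test was known for general directed networks and an arbitrary fixed $p$.

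The closest analogue of our size bound comes from network coding. Langberg, Sprintson and Bruck [12] bounded the number of encoding nodes in a minimal acyclic multicast network independently of its size, and showed that no such bound holds once cycles are allowed. Their condition is expressed by disjoint paths. Here different path systems can cancel each other, and our bound also covers networks with cycles.

We need one result from graph theory.

**Proposition 1 (Packing and covering cycles [13], [14]).** There is a nondecreasing function $\phi$ such that every directed graph $\mathcal G$ has a feedback set of size at most $\phi(\nu(\mathcal G))$. The function $\phi$ can be taken to be a polynomial.

Existence is due to [13], and the polynomial bound is [14, Cor. 14.5]. Self-loops are harmless, since at most $\nu(\mathcal G)$ nodes carry one. We use [14] only to quantify the dependence on $p$.

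## IV. Certificates and templates

A *Christmas tree* [3] is a single-input, input-accessible graph whose cycles are disjoint, in which each cycle has exactly one node of in-degree two and all other state nodes have in-degree one. An acyclic Christmas tree is thus a tree.

**Definition 2 (Certificate).** A graph with target set $\mathcal T$ is a *certificate* if $\mathcal T$ is controllable in it and in none of its proper subgraphs. Its *excess* is $\varepsilon=|\mathcal E|-|\mathcal X|$.

By P2, $\mathcal T$ is controllable exactly when $\mathcal G$ contains a certificate. A certificate is input accessible, and each of its nodes reaches a target. It consists of a forest rooted at the inputs and $\varepsilon$ further edges. Moreover:

- **P3)** A certificate is a union of $p$ families. In particular, its in-degrees are at most $p$.

To see this, take a monomial of a nonzero $p\times p$ minor of the coefficient matrix of $Q$. By (2), it is a product of the weights of $p$ families. The minor remains nonzero when all weights outside these families are set to zero.

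**Definition 3 (Template).** A *template* is a directed multigraph, with loops allowed, that has designated input nodes of in-degree zero and $p$ designated targets. It comes with finitely many linear forms, with coefficients in $\{0,\pm1\}$, in variables $\ell_e$ indexed by its edges.

The pair $(\mathcal G,\mathcal T)$ *realizes* the template if $\mathcal G$ has a subgraph obtained by replacing the edges $e$ with internally disjoint paths of lengths $\ell_e\ge1$, such that inputs correspond to inputs, the targets correspond to $\mathcal T$, and every form is nonzero at $\ell$.

The $k$-walk condition is of this kind. The multigraph is a tree and the forms are the differences between target depths.

**Example 1.** Let two stems of lengths $\ell_1,\ell_2$ leave one input and meet only at their last node. From that node let two paths of lengths $\ell_3,\ell_4$ lead to two targets. Let a third target be reached by a unique walk, of length $k$. Up to nonzero scalars, the rows of $F$ are

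$$z^{\ell_3}g,\qquad z^{\ell_4}g,\qquad z^k,\qquad\text{where } g=\gamma_1z^{\ell_1}+\gamma_2z^{\ell_2}.$$

They are independent whenever $\ell_1-\ell_2\ne0$ and $\ell_3-\ell_4\neq0$, because $g$ then has a nonzero root. This template is not a Christmas tree. △

The next result shows that such templates cannot be avoided.

**Theorem 1 (The reach of Christmas trees).**

1. Every single-input certificate with $p\le2$ is a Christmas tree.
2. Let $p\ge3$ and $h=\lceil p/2\rceil$. There is a single-input acyclic certificate with $p$ targets and excess $\binom h2$ that contains a $\lfloor h/2\rfloor\times\lceil h/2\rceil$ grid. Its target set is controllable in no Christmas tree subgraph.

*Proof.* 1) For $p=1$ a certificate is a stem. Let $\mathcal T=\{t_1,t_2\}$. By minimality, it suffices to find a Christmas tree subgraph in which $\mathcal T$ is controllable.

Fix a stem ending in $t_1$, and let $d$ be its last node that lies on every stem ending in $\mathcal T$. If $d$ is a target, one stem contains both targets and we are done. Otherwise, no node other than $d$ meets all paths from $d$ to $\mathcal T$. By Menger's theorem there are paths $\pi_1,\pi_2$ from $d$ to $t_1,t_2$ that share only $d$.

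Let $\mathcal R$ be the set of nodes that reach a target without visiting $d$. Edges enter $\mathcal R$ only from $d$, and the fixed stem up to $d$ avoids $\mathcal R$. We attach that initial segment to each subgraph below. Extend $\pi_1\cup\pi_2$ to a tree on $\mathcal R\cup\{d\}$ rooted at $d$, with depth function $\delta$. We may assume $\delta(t_1)=\delta(t_2)$, since otherwise this tree suffices.

Some edge $(v,w)$ with $w\in\mathcal R$ has $\delta(w)\ne\delta(v)+1$. Otherwise, splitting each walk at its last visit to $d$ would show that the two rows of $F$ are proportional. Choose such an edge with $w$ as close as possible, within $\mathcal R$, to $\pi_1\cup\pi_2$. Take a shortest path from $w$ to that union, ending on $\pi_1$, say. Each of its edges increases $\delta$ by one, so making them the parent edges of their heads changes no depth. Now $t_1$ lies in the subtree of $w$, and $t_2$ does not.

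If $v$ is outside this subtree, make $(v,w)$ the parent edge of $w$. The targets then have different depths. If $v$ is inside it, add $(v,w)$. The result is a Christmas tree in which the row of $t_1$ has a pole and the row of $t_2$ is a monomial. In both cases $\mathcal T$ is controllable.

2) Take nodes $[i,j]$ for $1\le i\le j\le h$. For $i<j$, let $[i,j]$ receive edges from $[i,j-1]$ and $[i+1,j]$. Using new nodes, add:

- a path of length $i$ from the input to $[i,i]$, for $1\le i\le h$;
- a path of length $i$ from $[i,h]$ to a target $t_i$, for $1\le i\le h$;
- a path of length $2h-j$ from $[1,j]$ to a target $t'_j$, for $2\le j\le h$.

A path from $[s,s]$ to $[i,j]$ exists exactly when $i\le s\le j$. It has length $j-i$, and it is unique if $s\in\{i,j\}$. Hence the stems ending in $t_i$ have lengths $h+i,\dots,2h$, and those ending in $t'_j$ have lengths $2h,\dots,2h+j-1$.

The coefficient matrix of $F$ therefore has $2h-1$ rows and $2h-1$ nonzero columns. Expand its determinant along the columns $h+1,\dots,2h-1$, and then along $3h-1,\dots,2h+1$. Up to sign, the result is the product of the weights of the shortest stems to the $t_i$ and the longest stems to the $t'_j$. These stems cover all edges, so the graph is a certificate.

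Exactly $\binom h2$ nodes have in-degree two, and the nodes with $i\le\lfloor h/2\rfloor<j$ form the grid. For $p=2h$, join one more target directly to the input. The graph is acyclic and is not a tree, so every Christmas tree in it is a proper subgraph. ∎

Since grids have unbounded treewidth, no class of bounded treewidth detects all controllable sets for every $p$.

## V. Target controllability with a given number of targets

We bound the complexity of a certificate in two steps. We first limit its disjoint cycles, and then the number of nodes at which paths merge.

Suppose that $\mathcal T$ is not controllable in a graph $\mathcal H$, while $\mathcal T\setminus\{t\}$ is. By P1 there is a unique row vector $c$ over $\mathbb C(a)$, supported on $\mathcal T$ and with $c_t=1$, such that

$$\lambda(z)=c\,(I-zA)^{-1}\quad\text{satisfies}\quad\lambda(z)B=0. \tag{3}$$

Call a state node $w$ *sensitive* if $\lambda_w\ne0$. By uniqueness of $c$, the node $w$ is sensitive exactly when attaching a new input to it makes $\mathcal T$ controllable.

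**Lemma 1 (Cycles through sensitive nodes).** In this setting, let $\mathcal H$ be input accessible and $|\mathcal T|=k$. Then $\mathcal H$ has no $k$ disjoint cycles that each contain a sensitive node.

*Proof.* *Step 1: $\lambda$ is a polynomial in $z$.* We use the classical fact (see [5]) that, for generic weights, there are no $\mu\ne0$ and $\xi\ne0$ with $\xi A=\mu\xi$ and $\xi B=0$. Here is a short argument.

Fix the support $\mathcal Y$ of $\xi$. The pairs $(\mu,\xi)$, with $\xi$ taken up to scale, form a variety of dimension $|\mathcal Y|$. For a given pair, each node $v$ imposes the affine equation $\sum_w\xi_wa_{wv}=\mu\xi_v$, with $\xi_v=0$ for inputs. Different equations involve disjoint sets of weights. The equation is nontrivial for every $v\in\mathcal Y$. By accessibility, it is also nontrivial for some $v\notin\mathcal Y$. The admissible weights thus form a set of dimension at most $|\mathcal E|-1$.

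The span of the vectors $cA^j$ is invariant under $A$ and annihilates $B$. So $A$ is nilpotent on it for generic weights. This gives $cA^n=0$ and $\lambda=\sum_{j<n}z^jcA^j$.

*Step 2: allowing infinite weights.* Suppose that $k$ such cycles exist, with lengths $r_1,\dots,r_k$. On the $i$-th cycle choose an edge $(v_i,w_i)$ with $w_i$ sensitive, and call its weight $\alpha_i$. Let $a'$ collect all other weights, and let $A'$ be $A$ with $\alpha=0$. Put $\eta_i=\alpha_iz\lambda_{w_i}$ and write $\alpha_i=\rho_i/\sigma_i$. Then

$$\lambda(I-zA')-\sum_{i=1}^k\eta_i\mathbf e_{v_i}^{\top}=c,\qquad \sigma_i\eta_i-\rho_iz\lambda_{w_i}=0\quad(1\le i\le k). \tag{4}$$

This is a square linear system in $(\lambda,\eta)$. Its determinant $\Delta$ is linear and homogeneous in each pair $(\sigma_i,\rho_i)$. It equals $\sigma_1\cdots\sigma_k\det(I-zA)$ when all $\sigma_i\ne0$.

Call $a'$ *bad* if $\Delta$ is the zero polynomial in $z$ at some point of $(\mathbb P^1)^k$. Since $(\mathbb P^1)^k$ is projective, the bad vectors form a closed set. If $a'$ equals one on the chosen cycles and zero elsewhere, then

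$$\Delta=\prod_{i=1}^k(\sigma_i-\rho_iz^{r_i}),$$

which is never the zero polynomial. Hence a generic $a'$ is not bad.

*Step 3: a curve on which $c$ is constant.* Choose numerical weights $(\alpha^0,a')$ such that $a'$ is not bad, $c$ is defined and every $\lambda_{w_i}$ is nonzero. Keep $a'$ fixed. Since $c_t=1$, the condition $c(\alpha)=c(\alpha^0)$ consists of $k-1$ equations in $k$ unknowns. It therefore holds along an irreducible curve through $\alpha^0$.

Let $\Gamma$ be the smooth projective model of this curve. Each $\alpha_i$ extends to a map $\Gamma\to\mathbb P^1$. The finitely many coefficients of $\lambda$ and $\eta$, as polynomials in $z$, are rational functions on $\Gamma$.

Suppose that one of them has a pole at $q\in\Gamma$. Let $o\ge1$ be the largest pole order at $q$, and let $s$ be a local parameter there. Represent each $\alpha_i$ by functions $\sigma_i,\rho_i$ that are regular and not both zero at $q$. Multiply (4) by $s^o$ and evaluate at $q$. Because $c$ is constant, we obtain a nonzero polynomial solution of the homogeneous system. Then $\Delta$ vanishes identically in $z$ at that point, although $a'$ is not bad.

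So these coefficients have no poles, and they are constant on $\Gamma$. It follows that every $\alpha_i=\eta_i/(z\lambda_{w_i})$ is constant, which is impossible on a curve. ∎

Compactifying the gains and excluding an identically singular closed loop is a device from pole placement [15].

Lemma 1 suggests building a controllable subgraph by adding edges only at sensitive nodes. Write $\mathcal T=\{t_1,\dots,t_p\}$ and $\mathcal T_k=\{t_1,\dots,t_k\}$.

**Algorithm 1.**

1. Delete the state nodes of $\mathcal G$ that no input reaches. If a target is deleted, reject.
2. Let $\mathcal H$ be a spanning forest rooted at the inputs.
3. For $k=2,\dots,p$, repeat the following while $\mathcal T_k$ is not controllable in $\mathcal H$. Add to $\mathcal H$ a missing edge of $\mathcal G$ whose head is sensitive for $(\mathcal H,\mathcal T_k)$. If there is no such edge, reject.
4. Return $\mathcal H$.

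The set $\mathcal T_1$ is controllable in the forest, and $\mathcal T_{k-1}$ is controllable throughout round $k$. Sensitive nodes are therefore well defined.

**Lemma 2 (Few disjoint cycles suffice).** Algorithm 1 rejects if and only if $\mathcal T$ is not controllable in $\mathcal G$. At all times $\nu(\mathcal H)<p^2$. In particular, every certificate has fewer than $p^2$ disjoint cycles.

*Proof.* If a graph is returned, $\mathcal T$ is controllable by P2. Rejection in step 1 is clearly correct. If rejection occurs in round $k$, then $\lambda$ vanishes at the head of every missing edge. Adding all these edges changes neither $\lambda A$ nor $\lambda B$. So (3) holds in $\mathcal G$, and $\mathcal T_k$ is not controllable there.

Consider a round $k$ in which edges are added. Let $\mathcal H^-$ be its last graph in which $\mathcal T_k$ is not controllable. By P2 and the description of sensitivity through a new input, sensitive nodes remain sensitive during the round. Hence every edge of $\mathcal H^-$ added in this round has a head that is sensitive in $\mathcal H^-$.

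Take a collection of disjoint cycles at the end of the round. At most one edge is added after $\mathcal H^-$, and at most one of the cycles uses it. By Lemma 1, at most $k-1$ of the others use an edge added in this round. The remaining cycles were present before the round. Thus $\nu$ grows by at most $k$, and $\nu(\mathcal H)\le2+\dots+p<p^2$.

When $\mathcal G$ is a certificate, the returned subgraph must be $\mathcal G$ itself. ∎

The second step concerns long products of small matrices. Let $S_1,\dots,S_n$ have compatible sizes, with at most $\omega$ rows and columns. Each $S_i$ is constant except for one row, whose entries are linear forms in a vector of variables $a^{(i)}$. Different factors have disjoint variables. Call $S_i$ a *merge* if $a^{(i)}$ has at least two entries. For fixed nonzero $z_1,\dots,z_p$, set

$$P(a)=S_n(a^{(n)})\cdots S_1(a^{(1)}),\qquad \Phi(a)=\big(P(z_1a),\dots,P(z_pa)\big).$$

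**Lemma 3 (A redundant weight).** Let $L=2p\omega^2+3$. If there are at least $L^{\omega+1}$ merges, then some variable can be set to zero without changing the closure of the image of $\Phi$.

*Proof.* The *rank* of an interval of factors is the generic rank of their product. Passing to a subinterval cannot lower it.

Cut the whole product into $L$ intervals with at least $L^{\omega}$ merges each. If one of them has larger rank than the whole, repeat inside it, with the exponent lowered by one. The rank can increase at most $\omega$ times. We therefore reach a factorization

$$P=R\,M_L\cdots M_1M_0$$

in which each of $M_1,\dots,M_L$ contains a merge, and all nonempty products of consecutive blocks among them have the same generic rank $r$. Let $b_j$ denote the variables of $M_j$.

For $1\le j\le L$ and a fixed value of $b_j$, let $Y_j(b_j)$ be the closure of the set of tuples

$$\big((M_j\cdots M_0)(z_ia)\big)_{i=1}^p$$

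obtained as $b_0,\dots,b_{j-1}$ vary. This variety is irreducible. Its dimension is the largest rank of the Jacobian with respect to $b_0,\dots,b_{j-1}$. The dimension thus attains its maximum $d_j\le p\omega^2$ for generic $b_j$.

Fix $j\le L-2$, a merge in $M_{j+1}$, and a nonzero $r\times r$ minor of $M_{j+2}M_{j+1}M_j$. By the Cauchy–Binet formula, the minor has total degree at most one in the variables of that merge. There are at least two such variables, so the minor stays nonzero when a suitable one, say $\theta$, is set to zero.

Take $(b_j,b_{j+1},b_{j+2})$ generic subject to $\theta=0$. After scaling by any $z_i$, the product $M_{j+2}M_{j+1}M_j$ has rank $r$. Hence $M_{j+2}M_{j+1}$ is injective on the column space of $M_j$. Componentwise left multiplication by these matrices maps $Y_j(b_j)$ isomorphically onto a closed subvariety

$$Y'\subseteq Y_{j+2}(b_{j+2}),\qquad\dim Y'=d_j .$$

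Tuples obtained with $\theta=0$ are dense in $Y'$. The inclusion also shows that $d_j\le d_{j+2}$.

The sequence $d_1\le d_3\le\dots\le d_L$ has $p\omega^2+2$ terms, so $d_j=d_{j+2}$ for some $j$. For this $j$, irreducibility gives $Y'=Y_{j+2}(b_{j+2})$. Thus, for generic $b_{j+2}$, tuples obtained with $\theta=0$ are dense in $Y_{j+2}(b_{j+2})$.

Now multiply by the remaining factors. We find that $\Phi(a)$ lies in the closure of $\Phi(\{\theta=0\})$ whenever $b_{j+2}$ is generic. By continuity this holds for all $a$. ∎

Selecting blocks of equal rank is a standard step in pumping arguments for matrix products [16]. Dimension growth was used to bound irredundant products in [17]. Our factors need not be invertible, which is why the dimension is measured with the last block held fixed.

To apply the lemma, we open the cycles of a graph at a feedback set $\mathcal Z$. For each $v\in\mathcal Z$, move all edges leaving $v$ to a new source node $v^+$. The resulting graph $\mathcal D$ is acyclic. Let $\Theta(z)$ be its path matrix from sources to state nodes, in which each edge $e$ contributes the factor $za_e$. Eliminating the states outside $\mathcal Z$ gives

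$$\det(I-zA)=\det(I-\Theta_{\mathcal Z\mathcal Z}),\qquad F=\Theta_{\mathcal T\mathcal U}+\Theta_{\mathcal T\mathcal Z}(I-\Theta_{\mathcal Z\mathcal Z})^{-1}\Theta_{\mathcal Z\mathcal U}, \tag{5}$$

where a column index $v\in\mathcal Z$ refers to $v^+$.

**Theorem 2 (Certificates are almost forests).** A certificate with $p$ targets and a feedback set of size $f$ has excess

$$\varepsilon\le(p-1)(2p\omega^2+3)^{\omega+1},\qquad \omega=(p+1)(f+2).$$

Consequently, every certificate with $p$ targets has excess at most $\beta(p)=2^{\mathrm{poly}(p)}$, whatever its numbers of states and inputs. For acyclic certificates the bound is $p^{O(p)}$.

*Proof.* Open the certificate at its feedback set $\mathcal Z$. Each family breaks into at most $f+1$ paths. By P3, the edges of $\mathcal D$ are covered by at most $p(f+1)$ paths.

List the state nodes in a topological order $x_1,\dots,x_n$ of $\mathcal D$. Among the sources and $x_1,\dots,x_i$, let $\mathcal W_i$ contain the nodes that belong to $\mathcal T\cup\mathcal Z$ or have an edge to some $x_j$ with $j>i$. Each covering path contains at most one such edge, so

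$$|\mathcal W_i|\le p(f+1)+p+f\le\omega .$$

Let $S_i$ have rows indexed by $\mathcal W_i$ and columns indexed by $\mathcal W_{i-1}$. Its row $x_i$ holds the weights of the edges entering $x_i$. Every other row copies the coordinate with the same name. Then $P(za)$ is the part of $\Theta(z)$ with rows $\mathcal T\cup\mathcal Z$, apart from the zero columns of isolated sources. The merges correspond to the nodes of in-degree at least two.

Choose $z_1,\dots,z_p$ as in P1. By (5), the requirement that all $I-z_jA$ be invertible and that $[F(z_1)\ \cdots\ F(z_p)]$ have rank $p$ says that $\Phi(a)$ belongs to a certain open set. This set meets the image of $\Phi$.

If there were at least $L^{\omega+1}$ merges, Lemma 3 would show that the set still meets the image after one weight is set to zero. That edge could be deleted, contradicting minimality. So there are fewer merges, and by P3 each contributes at most $p-1$ to the excess.

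Finally, Lemma 2 and Proposition 1 allow us to take $f\le\phi(p^2)$. In the acyclic case $f=0$. ∎

We can now state the counterpart of Lin's theorem.

**Theorem 3 (Finitely many conditions).** For every $p$ there is a finite list of templates, computable from $p$, with the following property. In any directed network $\mathcal G$, a set $\mathcal T$ of $p$ nodes is structurally target controllable if and only if $(\mathcal G,\mathcal T)$ realizes a template in the list.

*Proof.* The *shape* of a certificate is the multigraph obtained by suppressing all non-target state nodes of in-degree and out-degree one.

A certificate has at most $\varepsilon$ nodes of in-degree at least two. The sum of $\mathrm{outdeg}(v)-1$ over all its nodes is $\varepsilon-m$, and only targets can have out-degree zero. So at most $\varepsilon-m+p$ nodes have out-degree at least two. Counting also inputs and targets, the shape has at most $2\varepsilon+2p$ nodes. Suppression preserves the excess, so the shape has at most $3\varepsilon+2p$ edges.

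Enumerate all multigraphs $\mathcal K$ with designated inputs and $p$ targets that have at most $2\beta(p)+2p$ nodes and $3\beta(p)+2p$ edges. Give their edges independent weights $\gamma_e$. For each $\mathcal K$, enumerate the partitions $\Pi$ of its families in which members of a class start at the same input.

Let $R_\Pi$ have one row per target and one column per class. Its entry in row $t$ is the sum of $(-1)^{\kappa(\mathcal M)}\prod_{e\in\mathcal M}\gamma_e$ over the families of that class ending in $t$. Whenever $R_\Pi$ has generic rank $p$, add to the list the template formed by $\mathcal K$ and the forms

$$\sum_{e\in\mathcal M}\ell_e-\sum_{e\in\mathcal M'}\ell_e ,$$

for all $\mathcal M,\mathcal M'$ that start at the same input and lie in different classes. This is a finite computation.

Consider a subdivision of $\mathcal K$ with lengths $\ell$. Its families correspond bijectively to those of $\mathcal K$. The weights of the paths replacing the edges are algebraically independent, and we identify them with the $\gamma_e$. Let $\Pi(\ell)$ group the families by input and total length. By (2), the coefficient matrix of $Q$ is $R_{\Pi(\ell)}$, up to zero columns.

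If $\mathcal T$ is controllable, then $\mathcal G$ contains a certificate. By Theorem 2 its shape $\mathcal K$ was enumerated, and by P1 the matrix $R_{\Pi(\ell)}$ has rank $p$. The certificate realizes the template of $(\mathcal K,\Pi(\ell))$.

Conversely, suppose that the listed template of $(\mathcal K,\Pi)$ is realized with lengths $\ell$. Its forms are nonzero, so $\Pi(\ell)$ refines $\Pi$. Each column of $R_\Pi$ is then a sum of columns of $R_{\Pi(\ell)}$, and the latter matrix has rank $p$. By P1 and P2, $\mathcal T$ is controllable in $\mathcal G$. ∎

Finding a prescribed subdivision in a directed graph can be NP-hard [18], so Theorem 3 does not by itself give an efficient test. Algorithm 1 does.

**Theorem 4 (Deterministic test).** Structural target controllability of $p$ targets can be decided deterministically in time $(n+m)^{\mathrm{poly}(p)}$.

*Proof.* Algorithm 1 makes polynomially many controllability queries, each with at most $p$ targets. A query concerns $\mathcal H$, possibly with one new input attached to test sensitivity. By Lemma 2 and Proposition 1, every queried graph has a feedback set $\mathcal Z$ of size $f\le\phi(p^2)$, which we find by exhaustive search. It remains to answer one query.

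The matrix $Q$ has degree at most $n$ in $z$, and $Q(0)=0$. It therefore suffices to test the minors of full row size of $[Q(1)\ \cdots\ Q(n)]$. There are $(n+m)^{O(p)}$ of them. By (5),

$$Q_{tu}=\det\begin{bmatrix}I-\Theta_{\mathcal Z\mathcal Z}&-\Theta_{\mathcal Zu}\\ \Theta_{t\mathcal Z}&\Theta_{tu}\end{bmatrix}.$$

Each minor is thus a signed sum of $2^{\mathrm{poly}(p)}$ products, each involving at most $p(f+1)$ entries of $\Theta(1),\dots,\Theta(n)$.

Sort the edges $e_1,\dots,e_s$ of $\mathcal D$ by the topological order of their heads. Then $\Theta(z)$ is a submatrix of the product, from right to left, of the matrices $I+za_{wv}\mathbf e_w\mathbf e_v^\top$ associated with the edges $(v,w)$. Using Kronecker products for products and direct sums for sums, we write the minor as

$$g^\top D_s(a_{e_s})\cdots D_1(a_{e_1})\,g' .$$

Here $g,g'$ are integer vectors. Each $D_i$ is an integer polynomial matrix in a single variable, of degree at most $p(f+1)$ and size $(n+m)^{\mathrm{poly}(p)}$.

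We test this expression by the method of Raz and Shpilka [19]. Let $V_0=\mathrm{span}(g')$, and let $V_i$ be spanned by the images of $V_{i-1}$ under the coefficient matrices of $D_i$. Since the variables are distinct, $V_i$ is the span of the coefficient vectors of $D_i\cdots D_1g'$. The minor vanishes identically exactly when $g^\top V_s=0$.

At each step, Gaussian elimination selects a basis among the images of the previous basis. Every retained vector is obtained from $g'$ by at most $s$ integer matrix multiplications, so its bit length stays within the stated bound. ∎

**Corollary 1 (Output controllability).** Let $C$ in (1) be a structured matrix with $p$ rows and independent generic nonzero entries. Add $p$ state nodes, joined to $\mathcal X$ according to $C$, and take them as targets. The system is structurally output controllable if and only if this enlarged graph realizes a template of Theorem 3. This can be decided deterministically in time $(n+m)^{\mathrm{poly}(p)}$.

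*Proof.* The enlarged system has matrices $\left[\begin{smallmatrix}A&0\\ C&0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}B\\0\end{smallmatrix}\right]$. Its matrix $F$ is $z^2C(I-zA)^{-1}B$. Apply P1 and Theorems 3 and 4. ∎

## VI. Conclusions

The subgraph approach proposed in [3] can be completed for every fixed number of targets. With one input, Christmas trees suffice up to two targets. From three targets on, new shapes are needed, but finitely many suffice for each $p$, in networks of any size and topology.

The lists of Theorem 3 are very large, and we have not written them out. The largest excess of a certificate lies between $\binom{\lceil p/2\rceil}{2}$ and $2^{\mathrm{poly}(p)}$, and we do not know whether it is polynomial, even for acyclic networks. Our test is not polynomial when $p$ is part of the input. Whether its exponent can be made independent of $p$, at the cost of a factor depending only on $p$, is also left open.
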